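# Online Predicate Evaluation with Few Remote Calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the $k$ expensive predicates of a conjunctive query are evaluated at $k$ remote sites, the query engine pays both for the evaluations and for contacting the sites. Feder *et al.* [9] showed that the evaluation cost can be kept within a factor $k$ of the offline optimum. We ask how many *calls* this takes, where a call sends one batch, of any size, to one site. The answer is exactly $L(k)$, the length of the shortest sequence that contains every permutation of $k$ symbols as a subsequence. With $L(k)$ calls, a deterministic algorithm has ratio $k$ for arbitrary costs. With one call fewer, for fixed $k\ge 3$ and unit costs, the best ratio on $n$ attribute values is $\Theta(\sqrt n)$, even for randomized algorithms that choose the sites adaptively. For unit costs we also determine the best ratio of every fixed schedule of calls that misses some permutation, up to factors depending only on the schedule. It is $\Theta(m^{1/r})$ on $m$ tuples and $\Theta(n^{1-1/s})$ on $n$ values, where $r$ and $s$ are combinatorial parameters that we call the depth and the width of the schedule.

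**Classification:** Online Algorithms, Distributed Databases

## 1 Introduction

Database queries often filter a join by predicates that are costly to evaluate and that run on other machines [2]. Suppose that each tuple of a join consists of a photograph, a recording and a document, and that three separate services test the three kinds of object. One object may occur in many tuples, and a single negative answer disposes of all of them. An engine that wants to save evaluations should therefore wait for answers before asking further questions. But each contact with a service has its own overhead, so the engine also wants to send few batches.

Competitive analysis of the evaluation cost goes back to Charikar *et al.* [6] for Boolean functions, and was applied to two predicates over a join by Laber *et al.* [11]. Feder *et al.* [9] (see also [4]) treat $k$ predicates under the name Dynamic $k$-partite Ordering. They prove that the optimal deterministic ratio is $k$, and they remark that their algorithm can be run in $k$ phases of simultaneous queries. A phase may involve every site, so this takes up to $k^2$ calls. A conventional pipeline, which applies one predicate after another, takes $k$.

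We ask how many calls are really needed, in what order they must be made, and what is lost by making fewer. To our knowledge these questions have not been studied. For the three services above, seven calls in the order $1,2,1,3,1,2,1$ give ratio 3. With six calls, however they are chosen, the ratio is unbounded.

### 1.1 Problem Statement

There are $k\ge2$ sites, and site $i\in[k]=\{1,\dots,k\}$ holds a set $V_i$ of vertices (attribute values). An instance is a hypergraph on the disjoint union of these sets, with $n$ vertices and $m\ge1$ edges (tuples). Each edge is nonempty and has at most one vertex at each site. Each vertex $v$ has a known cost $w(v)\ge0$ and a hidden value, true or false. An edge is true if all its vertices are true.

A *certificate* is a set that contains all vertices of every true edge and a false vertex of every other edge. An algorithm knows the hypergraph, and must always query a certificate. It pays the total cost of its queries. Its *ratio* is the supremum of its expected cost divided by the cost OPT of a cheapest certificate. The values are fixed before any coins are tossed. This is the "sum" problem of [9].

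An algorithm works in steps. At step $t$ it chooses a set $A_t$ of sites, sends each of them a possibly empty batch of queries, and then receives all the answers. It makes $\sum_t|A_t|$ *calls*, and its *schedule* is $\sigma=(A_1,\dots,A_T)$. In general the schedule may depend on the instance, the answers and the coins. An algorithm *follows* $\sigma$ if it always uses that schedule; its batches remain adaptive. A fixed schedule is assumed to call every site. We write schedules of singletons as sequences of sites.

A *list* is a sequence of distinct sites. A schedule *contains* the list $(\pi_1,\dots,\pi_\ell)$ if there are steps $t_1<\dots<t_\ell$ with $\pi_j\in A_{t_j}$. The *depth* of a schedule is the largest $r\le k$ such that it contains every list of length $r$. A schedule of depth $k$ is *complete*.

We may also run a schedule on a list with *window* $s$. At step $t$ we look at the first $s$ surviving entries of the list and simultaneously delete those that belong to $A_t$. The list is *cleared* when nothing survives. With window 1, clearing a list is the same as containing it.

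The *width* of a schedule is the least $s$ such that, for every permutation $\pi$ of $[k]$, the list $(\pi_1,\dots,\pi_{k-1})$ is cleared with window $s$ strictly before the last step that calls $\pi_k$. If there is no such $s$, the width is $\infty$, and we set $1/\infty=0$. The schedules of width 1 are exactly the complete ones.

### 1.2 Summary of Results

Let $L(k)$ be the length of a shortest complete sequence. Determining $L(k)$ is a problem of Karp [7, Problem 36]. Newey [14] found the values $3,7,12,19,28,39$ for $k=2,\dots,7$. Kleitman and Kwiatkowski [10] proved that $L(k)\ge k^2-O_\epsilon(k^{7/4+\epsilon})$ for every $\epsilon>0$, so $L(k)=(1-o(1))k^2$. See [16, 17] for constructions.

In Section 3 we show that $L(k)$ calls suffice for ratio $k$, and that they are necessary for any bounded ratio.

In Sections 4 and 5 we analyze every incomplete schedule under unit costs. If it has depth $r$ and width $s$, its best ratio is $\Theta(m^{1/r})$ over instances with at most $m$ edges, and $\Theta(n^{1-1/s})$ over instances with at most $n$ vertices. The table gives examples for $k\ge3$.

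| Schedule | Ratio in terms of $m$ | Ratio in terms of $n$ |
|---|---|---|
| one pass $1,\dots,k$ | $\Theta(m)$ | $\Theta(n)$ |
| there and back $1,\dots,k,\dots,1$ | $\Theta(\sqrt m)$ | $\Theta(n^{1-1/(k-1)})$ |
| $r$ phases calling all sites, $2\le r<k$ | $\Theta(m^{1/r})$ | $\Theta\big(n^{1-1/\lceil (k-1)/(r-1)\rceil}\big)$ |

In Section 6 the algorithm chooses its own schedule subject to a budget, again with unit costs. For $k\ge3$, the best ratio with $L(k)-1$ calls is $\Theta(\sqrt n)$. With $\alpha k^2$ calls it is $\Theta(n^{1-1/\lceil1/\alpha\rceil})$, provided that $0<\alpha<1$, that $1/\alpha$ is not an integer, and that $k$ is large enough in terms of $\alpha$. Section 7 lists open problems.

All our algorithms are deterministic and run in polynomial time. All our lower bounds hold for randomized algorithms. Asymptotic notation in $m$ or $n$ hides factors depending on $k$ and on the fixed schedule, if there is one.

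The closest earlier work outside [9] limits rounds in which any item may be queried. Meißner [13] studies a bounded number of rounds for optimization with uncertain data, and Erlebach *et al.* [8] minimize the number of rounds of bounded size. Li *et al.* [12] prove that a particular monotone function of $N$ variables has deterministic $r$-round query complexity $\Theta(rN^{1/r})$, using a pointer tree similar to the one in our Lemma 3. In those models the question of which site to call next does not arise.

## 2 Preliminaries

An edge is *live* if none of its vertices has been found false and some are still unqueried. The queried set is a certificate exactly when no edge is live. Our lower bounds on OPT all come from the following observation, which extends part of Lemma 1 of [9].

**Lemma 1** *Let $S$ be a certificate, let $e$ be an edge, and let $Y\subsetneq e$ consist of true vertices. Then $S$ meets $e\setminus Y$. In particular, $S$ contains an unqueried vertex of every live edge.*

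PROOF: If $e$ is true, then $e\subseteq S$. Otherwise $S$ contains a false vertex of $e$, which lies outside $Y$. ■

Our algorithms have a common form. Before each step they *mark* some vertices, and marks are never removed. At step $t$ they query all marked, unqueried vertices at the sites in $A_t$. It thus suffices to bound the cost of the marks and to show that no edge is live at the end.

Say that an edge *waits* from time $\tau$ to time $\tau'$ if one of its vertices is queried at step $\tau'$, and $\tau'$ is the first step after $\tau$ that calls the site of this vertex.

**Lemma 2** *Let the schedule have depth $r$, and let $0=\tau_0<\dots<\tau_i$ with $0\le i<r$. Suppose that an edge $e$ waits from $\tau_{j-1}$ to $\tau_j$ for each $j\le i$. Then every vertex of $e$ that is unqueried after step $\tau_i$ lies at a site that is called after $\tau_i$.*

PROOF: The sites of the $i$ awaited vertices, followed by the site of the unqueried vertex, form a list of length $i+1\le r$. The schedule contains this list, say at steps $t_1<\dots<t_{i+1}$. By induction $t_j\ge\tau_j$ for $j\le i$, so $t_{i+1}>\tau_i$. ■

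## 3 Deterministic Algorithm for Complete Schedules

We begin with instances that force an algorithm to visit the sites in prescribed orders.

Let $\Pi$ be a nonempty set of lists of length $\ell$, where $2\le\ell\le k$, and let $d$ be a positive integer. For each $\pi\in\Pi$ take a separate forest with $\ell$ levels, and place level $j$ at site $\pi_j$. Every vertex above the last level has $d$ children. The forest has one root if $|\Pi|=1$, and $d$ roots otherwise. Let $G(\Pi,d)$ be the unit cost hypergraph whose edges are the root-to-leaf paths.

The random input $I$ is obtained by choosing a uniform path in each forest, independently, and making exactly the vertices of these paths true.

**Lemma 3** *Suppose that an algorithm has ratio at most $R$ on $G(\Pi,d)$. On input $I$, the probability that its schedule fails to contain some list of $\Pi$ is at most $|\Pi|^2k^3R/d$.*

PROOF: Suppose that the schedule does not contain $\pi$, and let $p_1,\dots,p_\ell$ be the true path in the forest of $\pi$. All these vertices are queried, but not at strictly increasing steps. Consider the first step at which some $p_j$ is queried although $p_{j-1}$ was not queried at an earlier step. The path vertices queried before this step are $p_1,\dots,p_i$ for some $0\le i\le j-2$.

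Let $I_{\pi,i}$ be $I$ with $p_{i+1},\dots,p_\ell$ made false. With the same coins, the runs on $I$ and $I_{\pi,i}$ send the same batches up to and including this step. Hence the run on $I_{\pi,i}$ queries $p_j$.

We bound the probability of this last event for fixed $\pi,i,j$. Condition on $I_{\pi,i}$. The roots and the children of true vertices form a certificate, so the algorithm makes at most $R|\Pi|kd$ queries in expectation. The vertex $p_j$ is independent of the run, and is uniform among at least $d^2$ vertices, unless $|\Pi|=1$ and $i=0$. In that case $\mathrm{OPT}=1$, and $p_j$ is uniform among at least $d$ vertices. In both cases $p_j$ is queried with probability at most $R|\Pi|k/d$. There are at most $|\Pi|k^2$ triples $(\pi,i,j)$. ■

**Theorem 1** *For fixed $k$, every randomized algorithm that always makes fewer than $L(k)$ calls has unbounded ratio, even with unit costs. Moreover, for every $\epsilon>0$, an algorithm of bounded ratio makes at least $L(k)-\epsilon$ calls in expectation on some instance.*

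PROOF: Let $\Pi$ be the set of all permutations, and let $d\to\infty$. By Lemma 3, an algorithm of bounded ratio uses a complete schedule with probability $1-o(1)$. Writing out the sets of a complete schedule one site at a time gives a complete sequence. Such a schedule therefore has at least $L(k)$ calls. ■

For the upper bound we use the algorithm of [9], which is based on the weight reduction of Bar-Yehuda and Even [1]. The only change is that a query is postponed until its site is called.

Each vertex has a residual cost, initially $w(v)$, and is marked when this is zero. Before each step, repeat the following while some live edge $e$ has no marked unqueried vertex. Let $\delta$ be the least residual cost of an unqueried vertex of $e$, and subtract $\delta$ from the residual costs of all unqueried vertices of $e$. This takes one scan of the edges per step.

**Theorem 2** *On every complete schedule, the above algorithm queries a certificate and has ratio at most $k$, for arbitrary costs. Hence $L(k)$ is the least number of calls that allows a bounded ratio, and it allows the optimal deterministic ratio $k$.*

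PROOF: By Lemma 1, each subtraction reduces the residual cost of some vertex of an optimal certificate by $\delta$. Thus $\sum\delta\le\mathrm{OPT}$. The marked vertices cost at most $k\sum\delta$.

Suppose that an edge $e$ is live at the end. Assume that it has waited $i\ge0$ times in succession, from time $0$ to time $\tau_i$. Since $e$ has an unqueried vertex, $i<k$. By Lemma 2, the sites of all its unqueried vertices are called again. One of these vertices is marked before step $\tau_i+1$, so $e$ waits once more. This cannot continue indefinitely. ■

## 4 Deterministic Algorithm for Schedules of Depth $r$

From now on all costs are 1. In this section we measure the ratio by the number of edges.

**Theorem 3** *Let $\sigma$ have depth $r<k$. Every randomized algorithm following $\sigma$ has ratio at least $\lfloor m^{1/r}\rfloor/k^3$ on unit cost instances with at most $m$ edges.*

PROOF: Some list $\pi$ of length $r+1$ is not contained in $\sigma$. With $d=\lfloor m^{1/r}\rfloor$, the hypergraph $G(\{\pi\},d)$ has $d^r\le m$ edges. Lemma 3 gives $1\le k^3R/d$. ■

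The matching algorithm uses geometrically decreasing degree thresholds, as in multi-pass algorithms for set cover [5]. Here different edges are held up by different sites, so they must pass the thresholds at different times.

Put $\Delta_j=m^{1-j/r}$. Edges move through stages $1,\dots,r$, and all of them enter stage 1 before the first step. The edges that enter stage $j$ just before the same step form a *cohort* $F$. Let $H(F)$ be the set of vertices that lie in at least $\Delta_j$ edges of $F$. These vertices are marked when $F$ is formed.

For $j<r$, an edge $e\in F$ enters stage $j+1$ as soon as all of $e\cap H(F)$ has been queried, provided that $e$ is still live. Before each step the cohorts are formed in the order $j=1,\dots,r$, so an edge may pass several stages at once.

**Theorem 4** *On a schedule with $T$ steps and depth $r$, the above algorithm queries a certificate and has ratio at most $krT^2m^{1/r}$ for unit costs.*

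PROOF: Let $S$ be an optimal certificate. We claim that every cohort of stage $j$ has at most $T\Delta_{j-1}|S|$ edges. For $j=1$ this holds because $\Delta_0=m$ and $|S|\ge1$.

For $j>1$, consider an edge that arrives from a cohort $F'$ of stage $j-1$. By Lemma 1 it contains an unqueried vertex of $S$. This vertex is not in $H(F')$, so it lies in fewer than $\Delta_{j-1}$ edges of $F'$. Thus at most $\Delta_{j-1}|S|$ edges arrive from $F'$. There are at most $T$ choices of $F'$, which proves the claim.

A cohort $F$ of stage $j$ therefore marks at most $k|F|/\Delta_j\le kTm^{1/r}|S|$ vertices. There are at most $rT$ cohorts, and the cost bound follows.

Suppose that $e$ is live at the end. We show by induction that $e$ enters each stage $j$ at a time reached from $0$ by at most $j-1$ successive waits. Assume this for $j$, and let $F$ be its cohort. By Lemma 2, the sites of all its unqueried vertices are called again. Hence $e\cap H(F)$ is either fully queried already, or becomes so after one more wait, namely the wait for its last vertex. If $j<r$, Lemma 2 shows that the schedule has not yet ended, and $e$ enters stage $j+1$.

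For $j=r$ we have $\Delta_r=1$, so $e\subseteq H(F)$. The same argument then shows that all of $e$ is queried, a contradiction. ■

## 5 Deterministic Algorithm for Schedules of Width $s$

We now measure the ratio by the number of vertices. The forests of Section 3 are too large for a tight bound, so we fold them by random hashing. The result is a form of pointer chasing [15].

Fix a list $\pi$ of length $\ell$ and integers $g\ge1$ and $d\ge2$, and put $D=d^g$. The *gadget* for $(\pi,g,d)$ has $\ell$ levels. Level $j$ is a copy of $[D]\times[d]$ at site $\pi_j$, and the sets $\{y\}\times[d]$ are its *rows*. Choose independent uniformly random functions
$$\psi_j:[d]^{j-1}\to[D],\qquad f_j:[D]\to[d]\qquad(1\le j\le\ell).$$
Each $x\in[d]^\ell$ defines a *path*, whose vertex at level $j$ is $(\psi_j(x_1,\dots,x_{j-1}),x_j)$. The functions $\psi_j$ are known to the algorithm. The functions $f_j$ give the hidden values: the only true vertex in row $y$ of level $j$ is $(y,f_j(y))$.

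Exactly one path is true. Its vertices are $p_j=(y_j,a_j)$, where
$$y_j=\psi_j(a_1,\dots,a_{j-1}),\qquad a_j=f_j(y_j).$$
Any other path first differs from it at some level $j$, and there it has a false vertex in row $y_j$. So the $\ell d$ vertices of the rows $y_1,\dots,y_\ell$ settle all paths.

Run the algorithm's schedule on $\pi$ with window $g$. A query to $p_j$ is *premature* if $\pi_j$ still survives after the step in which the query is made. We number the queries in order of time, using a fixed order within each step.

**Lemma 4** *Let the gadget be part of a random instance. Suppose that the hypergraph and the values outside the gadget are determined by $\psi$ and by randomness independent of $(\psi,f)$. For any algorithm, the probability that one of its first $B$ queries is premature is at most $5k2^k\sqrt{B/d^{g+1}}$.*

PROOF: See Appendix. ■

**Theorem 5** *Let $\sigma$ have width $s$, where $2\le s\le\infty$. Every randomized algorithm following $\sigma$ has ratio $\Omega(n^{1-1/s})$ on unit cost instances with at most $n$ vertices.*

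PROOF: First let $s$ be finite. Since window $s-1$ does not suffice, there are a permutation $\pi$ and an index $j<k$ with the following property. With window $s-1$, the entry $\pi_j$ survives all steps before the last step $t^*$ that calls $\pi_k$.

Let $d=\lfloor(n/k)^{1/s}\rfloor$, and build the gadget for $(\pi_1,\dots,\pi_{k-1})$ with $g=s-1$. Add $d^s$ true vertices at site $\pi_k$. An edge consists of any path together with any added vertex. There are $kd^s\le n$ vertices.

Call this input $I$, and let $I'$ be $I$ with $p_j$ made false. On $I'$ the rows $y_1,\dots,y_{k-1}$ form a certificate, so $\mathrm{OPT}\le kd$.

Put $B=\lfloor d^s/(10k2^k)^2\rfloor$. By Lemma 4, with probability at least $1/2$ the run on $I$ has no premature query among its first $B$. Assume this event. Let $t$ be the earlier of $t^*$ and the step at which that run queries $p_j$.

- If $t=t^*$, all $d^s>B$ added vertices have been queried by the end of step $t$, since each lies in a true edge.
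- If $t<t^*$, the query to $p_j$ is premature, so again more than $B$ queries have been made by the end of step $t$.

With the same coins, the run on $I'$ sends the same batches at steps $1,\dots,t$. Its expected cost is therefore at least $B/2$. Some fixed instance thus has ratio at least $B/(2kd)=\Omega(d^{s-1})=\Omega(n^{1-1/s})$.

If $s=\infty$, then even window $k-1$ fails. So there are distinct sites $i,\rho$ such that $i$ is not called before the last step that calls $\rho$. Put $n-k+1$ vertices at $\rho$ and one vertex at every other site, and take all edges of size $k$. When all values are true, the algorithm queries every vertex at $\rho$ before it has received an answer from $i$. It therefore does the same when only the vertex at $i$ is false, and then $\mathrm{OPT}=1$. ■

The matching algorithm looks $s$ vertices ahead. It stops looking ahead wherever true answers would prove that OPT is large. The procedure combines bounded branching with a version of the high-degree rule for vertex cover [3].

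Put $d=n^{1/s}$, and let $u(e)$ be the set of unqueried vertices of $e$. The procedure $\mathrm{Expand}(X)$ is as follows.

1. Among the sets $u(e)\setminus X$ with $e$ live and $X\subsetneq u(e)$, choose a maximal family $M$ of pairwise disjoint sets. Let $C$ be its union.
2. If $X\ne\emptyset$ and $|C|>d$, record $X$ permanently as a *trigger* and return.
3. Otherwise mark $C$. If $|X|+1<s$, run $\mathrm{Expand}(X\cup\{v\})$ for every $v\in C$.

Before each step the algorithm runs $\mathrm{Expand}(\emptyset)$. Then, if all vertices of some trigger have been found true, it raises an *alarm* and marks every vertex.

**Theorem 6** *On a schedule with $T$ steps and finite width $s$, the above algorithm queries a certificate and has ratio at most $ksTn^{1-1/s}$ for unit costs.*

For infinite width, querying everything gives ratio at most $n$.

PROOF: At $X=\emptyset$, Lemma 1 gives $|M|\le\mathrm{OPT}$, so $|C|\le k\,\mathrm{OPT}$. Every other invocation marks at most $d$ vertices and starts at most $d$ further invocations. Without an alarm, at most $ksd^{s-1}\mathrm{OPT}$ vertices are therefore marked before each step. The same count shows that the running time is polynomial.

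Suppose that a trigger $X$ raises an alarm, and let $M$ be the family found when $X$ was recorded. Each member of $M$ is obtained from an edge by removing true vertices. By Lemma 1, $\mathrm{OPT}\ge|M|>d/k$. The total cost is then at most $n<kn^{1-1/s}\mathrm{OPT}$. This proves the cost bound.

For correctness, we first show that after $\mathrm{Expand}(\emptyset)$ every live edge $e$ satisfies one of the following:

- (a) all vertices of $e$ are marked;
- (b) $e$ has at least $s$ marked unqueried vertices;
- (c) $e$ contains a trigger.

Follow the recursion through sets $X\subseteq u(e)$, whose elements are always marked. If $X=u(e)$, then (a) holds. If $X$ is recorded as a trigger, then (c) holds. Otherwise, by the maximality of $M$, some $v\in u(e)\setminus X$ lies in $C$ and is marked. We pass to $X\cup\{v\}$, and (b) holds once the size reaches $s$.

Now suppose that $e$ is live at the end, with an unqueried vertex $z$ at site $\rho$. Let $t^*$ be the last step that calls $\rho$. Then $z$ is unmarked when step $t^*$ begins. Up to that moment there is no alarm, and (a) fails for $e$.

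Let $t_1$ be the first step, no later than $t^*$, at whose beginning $e$ contains a trigger. If there is none, put $t_1=t^*$. Let $v_1,\dots,v_l$ be the vertices of $e$ marked before step $t_1$, in order of marking. Their sites $\pi_1,\dots,\pi_l$ differ from $\rho$. Extend them to a permutation $\pi$ with $\pi_k=\rho$, and run the schedule on $(\pi_1,\dots,\pi_{k-1})$ with window $s$.

We claim that if $j\le l$ and $\pi_j$ is deleted at step $t$, then $v_j$ is queried at or before step $t$. We use induction on $t$. Since $\pi_j\in A_t$, it is enough to show that $v_j$ is marked before step $t$. This is clear if $t\ge t_1$.

If $t<t_1$, then (b) holds when step $t$ begins. The marked vertices of $e$ then form an initial segment $v_1,\dots,v_i$ with at least $s$ unqueried members. Fewer than $s$ of $\pi_1,\dots,\pi_{j-1}$ survive at that moment, so by induction fewer than $s$ of $v_1,\dots,v_{j-1}$ are unqueried. Hence $i\ge j$, which proves the claim.

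By the definition of width, all of $v_1,\dots,v_l$ are therefore queried before step $t^*$. They are true, since $e$ is live. If $e$ contains a trigger when step $t_1$ begins, the trigger is a subset of these vertices, and an alarm is raised before step $t^*$. Otherwise $t_1=t^*$ and (b) holds at that time, so some $v_j$ is unqueried. Both cases are contradictions. ■

## 6 Algorithms for a Budget of Phases or Calls

We first show that the $k$ phases of [9] are necessary, and determine the price of using fewer.

**Theorem 7** *Fix $2\le r<k$. For unit costs, the best ratio of an algorithm with at most $r$ steps is $\Theta(m^{1/r})$ in terms of $m$, and $\Theta(n^{1-1/s})$ in terms of $n$, where $s=\lceil(k-1)/(r-1)\rceil$.*

PROOF: Every such algorithm can be made to follow the schedule consisting of $r$ copies of $[k]$. This schedule has depth $r$. With window $s$, its first $r-1$ steps clear a list exactly when the list has at most $s(r-1)$ entries. Its width is therefore $\lceil(k-1)/(r-1)\rceil$. Apply Theorems 3–6. ■

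With a budget of calls, the algorithm may gain by choosing its schedule adaptively. The next lemma limits that gain.

**Lemma 5** *Suppose that no sequence of $N$ sites clears every permutation of $[k]$ with window $g$. Then every randomized algorithm that makes at most $N$ calls has ratio $\Omega(n^{1-1/(g+1)})$ for unit costs.*

PROOF: We may assume that the algorithm makes exactly $N$ calls, one per step. Take disjoint, independent gadgets for $(\pi,g,d)$, one for each permutation $\pi$, and let the edges be their paths. Choose the largest $d$ for which the number $k!\,kd^{g+1}$ of vertices is at most $n$. We have $\mathrm{OPT}\le k!\,kd$.

Every run queries all vertices of all true paths, and its sequence of calls fails to clear some $\pi$. So every run makes a premature query in some gadget. Put $B=\lfloor d^{g+1}/(10k2^kk!)^2\rfloor$. By Lemma 4 and a union bound over the gadgets, with probability at least $1/2$ none of the first $B$ queries is premature. The expected cost is thus at least $B/2$, and the ratio is $\Omega(d^g)$. ■

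**Theorem 8** *Fix $k\ge3$. For unit costs, the best ratio of an algorithm with at most $L(k)-1$ calls is $\Theta(\sqrt n)$.*

PROOF: The lower bound is Lemma 5 with $g=1$.

For the upper bound, remove the first call, say to site $i$, from a shortest complete sequence. What remains contains every permutation that does not begin with $i$. So for every permutation $\pi$ it contains either $\pi$ or $(\pi_2,\pi_1,\pi_3,\dots,\pi_k)$. Fix such an occurrence. Since $k\ge3$, it ends with $\pi_k$.

With window 2, the entries $\pi_1$ and $\pi_2$ are deleted at the first calls to their sites. By induction, every $\pi_j$ with $j<k$ is deleted no later than its position in the occurrence. The width is thus at most 2, and Theorem 6 applies. ■

For smaller budgets we need to know that a window of size $s$ shortens a sequence by a factor of at most about $s$.

**Lemma 6** *If a sequence $\sigma$ of $N$ sites clears every permutation of $[k]$ with window $s$, then $N>L(k)/s-k$.*

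PROOF: Suppose not, and let $\beta=(1,\dots,k)$. The sequence $(\sigma\beta)^{s-1}\sigma$ is shorter than $L(k)$, so it misses some permutation. Let $\lambda_1$ be the shortest prefix of this permutation that is not contained in $\sigma$. Then $\lambda_1$ is contained in $\sigma\beta$. If $s>1$, the rest of the permutation is therefore not contained in $(\sigma\beta)^{s-2}\sigma$. Continuing in this way, we obtain disjoint lists $\lambda_1,\dots,\lambda_s$. None of them is contained in $\sigma$, but all their proper prefixes are.

Run $\sigma$ on each $\lambda_i$ separately with window 1. The *release time* of an entry is the step at which its predecessor is deleted, or $0$ for a first entry. Sort all entries by release time, and append the unused sites to obtain a permutation $\pi$.

We claim that the run on $\pi$ with window $s$ makes the same deletions as the $s$ separate runs. Suppose that this holds through step $\tau$. The entries with release time at most $\tau$ form an initial segment of $\pi$. Its survivors are exactly the first survivors of the $s$ lists. These entries form the window at step $\tau+1$, which proves the claim. Hence $\pi$ is never cleared, a contradiction. ■

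**Theorem 9** *Fix $k$ and an integer $s\ge1$, and assume unit costs. Ratio $O(n^{1-1/s})$ is achievable with at most $k^2/s+2k$ calls. Every randomized algorithm with at most $L(k)/s-k$ calls has ratio $\Omega(n^{1-1/(s+1)})$.*

*Consequently, if $0<\alpha<1$ and $1/\alpha$ is not an integer, then for every sufficiently large fixed $k$ the best ratio with at most $\alpha k^2$ calls is $\Theta(n^{1-1/\lceil1/\alpha\rceil})$.*

PROOF: With window $s$, a pass through all sites deletes the entries that were the first $s$ survivors when the pass began. So $\lceil(k-1)/s\rceil+1$ passes have width at most $s$, and Theorem 6 gives the upper bound. Lemmas 5 and 6 give the lower bound.

For the last statement put $s=\lceil1/\alpha\rceil$, so that $1/s<\alpha<1/(s-1)$. Since $L(k)=(1-o(1))k^2$ by [10], for large $k$ we have
$$k^2/s+2k\le\alpha k^2\le L(k)/(s-1)-k.$$
Apply the upper bound with $s$ and the lower bound with $s-1$. ■

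## 7 Open Problems

For fixed $s\ge2$, Theorem 9 shows that the least number of calls allowing ratio $O(n^{1-1/s})$ is $(1+o(1))k^2/s$. What is the exact number, and can adaptively chosen sites beat the best fixed schedule? What is the best ratio when $m$ and $n$ are bounded simultaneously? Finally, the constant in Lemma 5 deteriorates like a power of $k!$. How many calls are needed on instances of size polynomial in $k$?

## Appendix

**Lemma 4.** *Let the gadget be part of a random instance. Suppose that the hypergraph and the values outside the gadget are determined by $\psi$ and by randomness independent of $(\psi,f)$. For any algorithm, the probability that one of its first $B$ queries is premature is at most $5k2^k\sqrt{B/d^{g+1}}$.*

**Proof of Lemma 4.** We compare the real run with a run in which the pending pointers have been resampled, in the manner of reprogramming arguments for random oracles. Fix the coins and the outside randomness. For functions $h=(h_1,\dots,h_\ell)$, let $Q(\psi,h)$ be the set of the first $B$ queries when the values of the gadget are given by $h$.

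*Resampling.* Draw $c\in[d]^\ell$ uniformly and independently, and put $p'_j=(y_j,c_j)$. For $U\subseteq[\ell]$, obtain $h^U$ from $f$ by changing $f_i(y_i)$ to $c_i$ for every $i\in U$. The values given by $f$ and $h^U$ can differ only at the vertices $p_i,p'_i$ with $i\in U$.

In the run on $f$, call a query to $p_j$ or $p'_j$ *bad* if $\pi_j$ survives the step in which it is made. Premature queries are bad. Suppose that the first bad query is among the first $B$ queries, and that it is made at level $j$ in step $t$.

Let $U$ be the set of indices whose entries survive when step $t$ begins. Then $j\in U$. Since $\pi_j$ is called at step $t$ but not deleted, $U$ has at least $g$ elements smaller than $j$. No $p_i$ or $p'_i$ with $i\in U$ was queried before step $t$, because such a query would have been bad. So the runs on $f$ and $h^U$ send the same batches at steps $1,\dots,t$, and
$$Q(\psi,h^U)\cap\{p_j,p'_j\}\neq\emptyset.\tag{1}$$
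There are at most $k2^k$ pairs $(U,j)$ with $j\in U$ and $|U\cap[j-1]|\ge g$. It suffices to show that, for each fixed pair, (1) has probability at most $5\sqrt{B/(dD)}$. Write $h=h^U$.

*Independence.* For fixed $\psi$, consider the map $(f,(c_i)_{i\in U})\mapsto(h,(a_i)_{i\in U})$. From the image we can compute, level by level, each $y_i=\psi_i(a_1,\dots,a_{i-1})$ and each $a_i=h_i(y_i)$ with $i\notin U$. For $i\in U$ we then recover $c_i=h_i(y_i)$ and $f_i(y_i)=a_i$. The map is thus an injection between sets of equal size, hence a bijection. It follows that $\psi$, $h$ and $(a_i)_{i\in U}$ are independent and uniform.

Condition on $(\psi,h)$, which determines $Q=Q(\psi,h)$. Let $\mu$ be the conditional distribution of $y_j$. For a row $y$ of level $j$, let $q(y)$ be the fraction of the row that lies in $Q$. Let $z(y)=1$ if $(y,h_j(y))\in Q$, and $z(y)=0$ otherwise.

The coordinate $a_j$ is uniform and independent of $y_j$, and $p'_j=(y_j,h_j(y_j))$. Hence the conditional probability of (1) is at most
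$$\sum_y\mu(y)\,\big(q(y)+z(y)\big).$$

*Three estimates.* First, given $h$ and $\psi_1,\dots,\psi_{j-1}$, the string $(a_1,\dots,a_{j-1})$ is uniform over at least $d^g=D$ distinct strings. Two independent copies of it are equal with probability at most $1/D$. If they differ, the independent function $\psi_j$ sends them to the same row with probability $1/D$. Therefore $\mathbb E\sum_y\mu(y)^2\le2/D$.

Second, $\sum_yq(y)^2\le\sum_yq(y)\le B/d$.

Third, $\sum_yz(y)^2$ counts the true answers at level $j$ among the first $B$ queries of the run on the uniform input $h$. Reveal the answers one at a time. A query to a row with fewer than $d/2$ earlier queries is true with conditional probability at most $2/d$. Such queries give at most $2B/d$ true answers in expectation. Every other true answer lies in a row that receives more than $d/2$ queries. There are at most $2B/d$ such rows, each with one true vertex. Thus $\mathbb E\sum_yz(y)^2\le4B/d$.

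By the Cauchy–Schwarz inequality, the probability of (1) is at most
$$\sqrt{2/D}\,\Big(\sqrt{B/d}+2\sqrt{B/d}\Big)\le5\sqrt{B/(dD)}.\qquad■$$
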